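# A short proof of the convergence theorems for skew-symmetric Lanczos bidiagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Jia established an a priori error bound for the approximate invariant planes computed by skew-symmetric Lanczos bidiagonalization (SSLBD), together with a Chebyshev estimate for the search subspace and bounds for the Ritz values. Short proofs of all three results are given under the original standing assumptions: the matrix is real, skew-symmetric and nonsingular with simple eigenvalues, arithmetic is exact, and the process does not break down. When the singular vectors are aligned with the starting vector, each canonical angle in the analysis becomes the angle between a single vector and a subspace. The main bound then comes from adding and subtracting two scalar equations. This yields an exact error formula and proves the bound in both the Frobenius norm and the 2-norm. The Ritz value bounds follow with smaller constants and without their original angle hypothesis.

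## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $n=2\ell$, be skew-symmetric with simple eigenvalues $\pm\mathrm i\sigma_j$, where

$$\sigma_1>\sigma_2>\dots>\sigma_\ell>0,$$

and let $\mathcal X_j$ be the real invariant plane belonging to $\pm\mathrm i\sigma_j$. After $m<\ell$ steps in exact arithmetic without breakdown, the SSLBD method of Huang and Jia [5] has built a search subspace $\mathcal S_m$ of dimension $2m$. From it the method extracts Ritz values $\theta_1,\dots,\theta_m$ and Ritz planes $\mathcal Z_1,\dots,\mathcal Z_m$.

The main convergence theorem [5, Theorem 4.4] states that, if $\theta_{j'}$ is a Ritz value nearest to $\sigma_j$ and $\Pi_m$ is the orthogonal projector onto $\mathcal S_m$, then

$$
\|\sin\angle(\mathcal Z_{j'},\mathcal X_j)\|_F\le
\sqrt{1+\frac{\|\Pi_mA(I-\Pi_m)\|^2}{\min_{i\ne j'}|\sigma_j-\theta_i|^2}}\;
\|\sin\angle(\mathcal S_m,\mathcal X_j)\|_F. \tag{1.1}
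$$

Two companion results complete the analysis. One estimates the angles between $\mathcal S_m$ and $\mathcal X_j$ [5, Theorem 4.1], and the other bounds $|\theta_{j'}-\sigma_j|$ [5, Theorem 4.5]. The proofs in [5] work with $2\times2$ blocks. They use matrix formulas for tangents, a trace inequality for a Sylvester operator, nested orthogonal decompositions and a determinant estimate. Huang [4] has since carried the analysis over to matrix pairs, building on the results of [5].

Bound (1.1) descends from Saad's theorem on Ritz vectors of Hermitian matrices [9, Theorem 4.6]. Stewart [10] extended that theorem to eigenspaces of non-Hermitian matrices, and Nakatsukasa [6] gave related bounds for singular vectors. Deriving (1.1) along Stewart's lines still requires an estimate of the separation of the blocks. Applying Saad's theorem directly to $\mathrm iA$ brings in the additional Ritz value $-\theta_{j'}$, which can reduce the gap to $\sigma_j+\theta_{j'}$. We use none of these theorems.

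Our starting point is that the singular vectors of $A$ can be rotated freely within each $\mathcal X_j$. We take the right singular vector along the component of the starting vector in that plane. It is classical that a Krylov method sees only this component of a multiple eigenspace; see, e.g., [7]. Zheng [11, Theorem 3.4] makes the same choice in the dominant plane to analyze a skew-symmetric power method. We make it in all planes at once and observe that it diagonalizes every canonical angle problem in the analysis. Since the Ritz residuals are all multiples of one vector, the error in (1.1) can then be computed exactly from two scalar equations.

Section 2 constructs the aligned singular vectors and splits the canonical angles. Section 3 recalls the method. Section 4 proves the three convergence theorems, with (1.1) as part of Theorem 4.2. Section 5 concludes. The finite precision analysis in [5] is not considered.

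We write $\|\cdot\|$ and $\|\cdot\|_F$ for the 2-norm and the Frobenius norm, and $\|\cdot\|_\star$ for either one, fixed within a formula. The vector $e_m$ is the last column of $I_m$. All angles lie in $[0,\pi/2]$. The assumptions of the first paragraph hold throughout.

## 2. Preliminaries

The planes $\mathcal X_j$ are the eigenspaces of the symmetric matrix $A^TA=-A^2$ for the eigenvalues $\sigma_j^2$. Hence they are mutually orthogonal and span $\mathbb R^n$. Fix a unit starting vector $q_1\in\mathbb R^n$.

**Lemma 2.1.** *The planes $\mathcal X_j$ have orthonormal bases $\{u_j,v_j\}$ such that*

$$Av_j=\sigma_ju_j,\qquad A^Tu_j=\sigma_jv_j,\qquad q_1\in\operatorname{span}\{v_1,\dots,v_\ell\}. \tag{2.1}$$

*Proof.* Let $v_j$ be the normalized orthogonal projection of $q_1$ onto $\mathcal X_j$, or any unit vector of $\mathcal X_j$ if this projection vanishes. Put $u_j=Av_j/\sigma_j\in\mathcal X_j$. From $A^TAv_j=\sigma_j^2v_j$ we get $A^Tu_j=\sigma_jv_j$ and $\|u_j\|=1$. Skew-symmetry gives $v_j^TAv_j=0$, so $u_j\perp v_j$. ∎

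We use these bases from now on and set

$$\mathcal U=\operatorname{span}\{u_1,\dots,u_\ell\},\qquad \mathcal V=\operatorname{span}\{v_1,\dots,v_\ell\},\qquad X_j=[u_j,v_j].$$

Thus

$$\mathcal U\perp\mathcal V,\qquad A\mathcal V=\mathcal U,\qquad A^T\mathcal U=\mathcal V,\qquad q_1\in\mathcal V. \tag{2.2}$$

Let $\mathcal W$ be a subspace of dimension at least two, with orthogonal projector $\Pi_{\mathcal W}$. The sines of the two canonical angles $\angle(\mathcal W,\mathcal X_j)$ are the singular values of $(I-\Pi_{\mathcal W})X_j$. They do not depend on the orthonormal basis of $\mathcal X_j$, so our choice of basis costs no generality. The symbols $\sin\angle(\mathcal W,\mathcal X_j)$ and $\tan\angle(\mathcal W,\mathcal X_j)$ denote the $2\times2$ diagonal matrices of the sines and tangents.

**Lemma 2.2.** *For nonzero subspaces $\mathcal U'\subseteq\mathcal U$ and $\mathcal V'\subseteq\mathcal V$, the canonical angles $\angle(\mathcal U'\oplus\mathcal V',\mathcal X_j)$ are $\angle(\mathcal U',u_j)$ and $\angle(\mathcal V',v_j)$.*

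*Proof.* The columns of $(I-\Pi_{\mathcal U'\oplus\mathcal V'})X_j$ are $(I-\Pi_{\mathcal U'})u_j\in\mathcal U$ and $(I-\Pi_{\mathcal V'})v_j\in\mathcal V$. They are orthogonal, so their lengths are the singular values. ∎

## 3. The SSLBD method

### 3.1. The process

With $\gamma_0=0$ and $p_0=0$, the SSLBD process is the Golub–Kahan recurrence

$$\beta_kp_k=Aq_k-\gamma_{k-1}p_{k-1},\qquad \gamma_kq_{k+1}=A^Tp_k-\beta_kq_k,\qquad k=1,\dots,m, \tag{3.1}$$

where $\beta_k$ and $\gamma_k$ are the norms of the right-hand sides. Absence of breakdown means that they are all positive.

We need only the basic properties of (3.1), valid for any real matrix [2]. The matrices $P_m=[p_1,\dots,p_m]$ and $Q_{m+1}=[q_1,\dots,q_{m+1}]$ have orthonormal columns, and

$$AQ_m=P_mB_m,\qquad A^TP_m=Q_mB_m^T+\gamma_mq_{m+1}e_m^T. \tag{3.2}$$

Here $B_m$ is upper bidiagonal with diagonal $\beta_1,\dots,\beta_m$ and superdiagonal $\gamma_1,\dots,\gamma_{m-1}$. The ranges of $P_m$ and $Q_m$ are

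$$\mathcal U_m=\{f(AA^T)p_1:\deg f<m\},\qquad \mathcal V_m=\{f(A^TA)q_1:\deg f<m\},$$

where $f$ runs over real polynomials.

By (2.2), recurrence (3.1) keeps every $p_k$ in $\mathcal U$ and every $q_k$ in $\mathcal V$. Therefore Lemma 2.2 applies to the search subspace $\mathcal S_m=\mathcal U_m\oplus\mathcal V_m$. We also recover the biorthogonality $Q_{m+1}^TP_m=0$ of [5, Theorem 3.1]; see [3] for the related equivalence with Lanczos tridiagonalization.

In particular $q_{m+1}\perp\mathcal S_m$, so (3.2) and $A^T=-A$ give

$$(I-\Pi_m)A^T[P_m,Q_m]=[\gamma_mq_{m+1}e_m^T,\;0].$$

Consequently,

$$\|\Pi_mA(I-\Pi_m)\|=\|(I-\Pi_m)A^T\Pi_m\|=\gamma_m. \tag{3.3}$$

### 3.2. The Ritz approximations

Let $(\theta_i,c_i,d_i)$, $i=1,\dots,m$, be the singular triplets of $B_m$, so that $B_md_i=\theta_ic_i$ and $B_m^Tc_i=\theta_id_i$. The $\theta_i$ are positive and distinct, because $B_m^TB_m$ is a nonsingular unreduced tridiagonal matrix. The Ritz vectors and Ritz planes are

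$$\tilde u_i=P_mc_i,\qquad \tilde v_i=Q_md_i,\qquad \mathcal Z_i=\operatorname{span}\{\tilde u_i,\tilde v_i\}.$$

The $\tilde u_i$ and the $\tilde v_i$ form orthonormal bases of $\mathcal U_m$ and $\mathcal V_m$, respectively, and Lemma 2.2 applies to each $\mathcal Z_i$. Put $\rho_i=\gamma_me_m^Tc_i$. Then (3.2) and the orthogonality of $[c_1,\dots,c_m]$ give

$$A\tilde v_i=\theta_i\tilde u_i,\qquad A^T\tilde u_i=\theta_i\tilde v_i+\rho_iq_{m+1},\qquad \sum_{i=1}^m\rho_i^2=\gamma_m^2. \tag{3.4}$$

## 4. A convergence analysis

The three proofs below are independent of one another. We begin with the search subspace. The Frobenius norm case of the first theorem is [5, Theorem 4.1], and the 2-norm case is noted in [4, Remark 2]. The polynomial in the proof is the classical one of Lanczos convergence theory [8].

**Theorem 4.1.** *Let $1\le j<m$, and suppose that $X_j^T[p_1,q_1]$ is nonsingular. Then*

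$$\|\tan\angle(\mathcal S_m,\mathcal X_j)\|_\star\le\frac{\eta_j}{\chi_{m-j}(\xi_j)}\,\|\tan\angle(\mathcal S_1,\mathcal X_j)\|_\star, \tag{4.1}$$

*where $\mathcal S_1=\operatorname{span}\{p_1,q_1\}$, $\chi_k$ is the Chebyshev polynomial of the first kind of degree $k$, and*

$$\xi_j=1+2\,\frac{\sigma_j^2-\sigma_{j+1}^2}{\sigma_{j+1}^2-\sigma_\ell^2},\qquad \eta_j=\prod_{i<j}\frac{\sigma_i^2-\sigma_\ell^2}{\sigma_i^2-\sigma_j^2}\quad(\eta_1=1).$$

*Proof.* The polynomial

$$f(t)=\chi_{m-j}\!\left(1+2\,\frac{t-\sigma_{j+1}^2}{\sigma_{j+1}^2-\sigma_\ell^2}\right)\prod_{i<j}\frac{\sigma_i^2-t}{\sigma_i^2-\sigma_j^2}$$

has degree $m-1$. It vanishes at $\sigma_i^2$ for $i<j$ and equals $\chi_{m-j}(\xi_j)>0$ at $\sigma_j^2$. Since $|\chi_{m-j}|\le1$ on $[-1,1]$, we have $|f(\sigma_i^2)|\le\eta_j$ for $i>j$.

The matrix $X_j^T[p_1,q_1]$ equals $\operatorname{diag}(u_j^Tp_1,v_j^Tq_1)$, so both of these entries are nonzero. Write $q_1=\sum_i\omega_iv_i$. The vector $f(A^TA)q_1=\sum_if(\sigma_i^2)\omega_iv_i$ lies in $\mathcal V_m$, and hence

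$$\tan\angle(\mathcal V_m,v_j)\le\frac{\big(\sum_{i\ne j}f(\sigma_i^2)^2\omega_i^2\big)^{1/2}}{f(\sigma_j^2)\,|\omega_j|}\le\frac{\eta_j}{\chi_{m-j}(\xi_j)}\tan\angle(q_1,v_j).$$

Expanding $p_1$ in the $u_i$ gives the same inequality for $\mathcal U_m$, $u_j$ and $p_1$. By Lemma 2.2, these two inequalities imply (4.1). ∎

We now prove the main theorem. In view of (3.3), the Frobenius norm case of (4.3) below is exactly (1.1).

**Theorem 4.2.** *Let $1\le j\le\ell$, let $\theta_{j'}$ be a Ritz value nearest to $\sigma_j$, and put $\delta=\min_{i\ne j'}|\sigma_j-\theta_i|$, with $\delta=\infty$ if $m=1$. Then*

$$\|\sin\angle(\mathcal Z_{j'},\mathcal X_j)\|_F^2=\|\sin\angle(\mathcal S_m,\mathcal X_j)\|_F^2+D, \tag{4.2}$$

*where*

$$D=\frac{(v_j^Tq_{m+1})^2}{2}\sum_{i\ne j'}\left(\frac{\rho_i^2}{(\sigma_j-\theta_i)^2}+\frac{\rho_i^2}{(\sigma_j+\theta_i)^2}\right).$$

*Moreover,*

$$\|\sin\angle(\mathcal Z_{j'},\mathcal X_j)\|_\star\le\sqrt{1+\frac{\gamma_m^2}{\delta^2}}\;\|\sin\angle(\mathcal S_m,\mathcal X_j)\|_\star. \tag{4.3}$$

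*Proof.* The Ritz values are distinct, so $\delta>0$. Put $a_i=u_j^T\tilde u_i$, $b_i=v_j^T\tilde v_i$ and $\tau=v_j^Tq_{m+1}$. Multiply the first two relations in (3.4) by $u_j^T$ and $v_j^T$, respectively. By (2.1),

$$\sigma_jb_i-\theta_ia_i=0,\qquad \sigma_ja_i-\theta_ib_i=\rho_i\tau.$$

Adding and subtracting gives, for $i\ne j'$,

$$a_i+b_i=\frac{\rho_i\tau}{\sigma_j-\theta_i},\qquad a_i-b_i=\frac{\rho_i\tau}{\sigma_j+\theta_i}.$$

Hence $\sum_{i\ne j'}(a_i^2+b_i^2)=D$. By the Pythagorean theorem,

$$
\begin{aligned}
\sin^2\angle(\tilde u_{j'},u_j)&=\sin^2\angle(\mathcal U_m,u_j)+\sum_{i\ne j'}a_i^2,\\
\sin^2\angle(\tilde v_{j'},v_j)&=\sin^2\angle(\mathcal V_m,v_j)+\sum_{i\ne j'}b_i^2.
\end{aligned}
$$

By Lemma 2.2, the sum of these two equations is (4.2), and taking their maximum gives

$$\|\sin\angle(\mathcal Z_{j'},\mathcal X_j)\|^2\le\|\sin\angle(\mathcal S_m,\mathcal X_j)\|^2+D.$$

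Since $\sigma_j+\theta_i\ge|\sigma_j-\theta_i|\ge\delta$ for $i\ne j'$ and $\sum_i\rho_i^2=\gamma_m^2$, we have $D\le\gamma_m^2\tau^2/\delta^2$. Finally, $q_{m+1}$ is a unit vector orthogonal to $\mathcal V_m$, so

$$|\tau|\le\sin\angle(\mathcal V_m,v_j)\le\|\sin\angle(\mathcal S_m,\mathcal X_j)\|_\star.$$

This proves (4.3) in both norms. ∎

It remains to bound the error in the Ritz values.

**Theorem 4.3.** *For all $1\le j\le\ell$ and $1\le j'\le m$,*

$$-\sigma_j\|\sin\angle(\mathcal Z_{j'},\mathcal X_j)\|^2\le\theta_{j'}-\sigma_j\le\frac{\sigma_1-\sigma_j}{2}\,\|\sin\angle(\mathcal Z_{j'},\mathcal X_j)\|_F^2. \tag{4.4}$$

*Proof.* By Lemma 2.2, the canonical angles are $\varphi=\angle(\tilde u_{j'},u_j)$ and $\psi=\angle(\tilde v_{j'},v_j)$. Write $\tilde u_{j'}=\sum_ix_iu_i$ and $\tilde v_{j'}=\sum_iy_iv_i$. The relation $A\tilde v_{j'}=\theta_{j'}\tilde u_{j'}$ reads $\sigma_iy_i=\theta_{j'}x_i$. Hence the weights $w_i=x_iy_i$ are nonnegative, and

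$$\theta_{j'}=\sum_i\sigma_iw_i,\qquad w_j=\cos\varphi\cos\psi.$$

The Cauchy–Schwarz inequality gives $\sum_iw_i\le1$ and $\sum_{i\ne j}w_i\le\sin\varphi\sin\psi$. Therefore

$$\sigma_j(\cos\varphi\cos\psi-1)\le\theta_{j'}-\sigma_j\le\sum_i(\sigma_i-\sigma_j)w_i\le(\sigma_1-\sigma_j)\sin\varphi\sin\psi.$$

Now use $\cos\varphi\cos\psi\ge1-\max\{\sin^2\varphi,\sin^2\psi\}$ and $2\sin\varphi\sin\psi\le\sin^2\varphi+\sin^2\psi$. ∎

**Remark 1.** Write $S=\sin\angle(\mathcal Z_{j'},\mathcal X_j)$. Since $\|S\|_F^2\le2\|S\|^2$, inequality (4.4) implies both bounds of [5, Theorem 4.5], namely

$$|\theta_{j'}-\sigma_j|\le\sigma_j\|S\|^2+\frac{\sigma_1}{\sqrt2}\|S\|_F^2,\qquad |\theta_{j'}-\sigma_j|\le(\sigma_1+\sigma_j)\|S\|^2.$$

It improves the constant $\sigma_1/\sqrt2$ to $(\sigma_1-\sigma_j)/2$, and the constant $\sigma_1+\sigma_j$ to $\max\{\sigma_j,\sigma_1-\sigma_j\}$. The hypothesis in [5] that both Ritz vectors lie within $\pi/4$ of the corresponding singular vectors is not needed.

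**Remark 2.** Testing a residual against an exact eigenvector is a standard device, which underlies the $\sin\theta$ theorem of Davis and Kahan [1]. The Pythagorean splitting in Theorem 4.2 is that of Saad's proof [9]. The simplification comes from Lemma 2.2 and the explicit residuals (3.4). Together they replace the block eigenpair lemma, the Sylvester estimate [5, Lemmas 4.2 and 4.3] and the matrix decompositions by a scalar system that is solved exactly.

## 5. Conclusions

Aligning the singular vectors with the starting vector confines the left and right Lanczos vectors to two fixed orthogonal subspaces. For a nonsingular real skew-symmetric matrix with simple eigenvalues, in exact arithmetic and without breakdown, this reduces the three convergence theorems of Huang and Jia to scalar computations. Their bound for Ritz planes follows from the identity (4.2), and the same argument proves it in the 2-norm. Their Ritz value bounds hold in the sharper form (4.4), with no restriction on the angles.
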